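# The seed overhead of influence maximization with κ-grouping constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the κ-grouping joining influence maximization problem (κ-GJIM) of Rao et al., an influenced user counts only as part of a connected group of at least κ influenced, like-minded users. We ask by what factor a polynomial-time algorithm must enlarge the budget $k$ to come within $\varepsilon n$ of the best $k$ seeds in a network of $n$ users. For the Independent Cascade model with arbitrary labeled-faith graphs, every fixed $\varepsilon\in(0,1)$ and $\kappa\to\infty$, we prove that this factor is
$$\kappa\big/2^{\Theta(\sqrt{\log\log\kappa})}$$
unless NP ⊆ BPP. The lower bound holds with one label and deterministic influence. The upper bound is unconditional, and is attained by a randomized algorithm whose expected running time is polynomial even when κ is part of the input.

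**Keywords:** Influence maximization; Group buying; Bicriteria approximation; Hardness of approximation

## 1. Introduction

A group-buying coupon pays off only when enough people redeem it together. Rao et al. [10] modeled the promotion of such coupons as κ-GJIM: choose $k$ seeds to maximize the expected number of influenced users who lie in connected like-minded groups of size at least κ. They proved that the problem is NP-hard and that its objective is not submodular. They also proposed a local search and a greedy algorithm, neither of which has a worst-case approximation guarantee.

A business that cannot find the best seeds can pay for more of them. Without the grouping constraint this is cheap: $\lceil k\ln(1/\varepsilon)\rceil$ greedy seeds come within $\varepsilon n$ of the best $k$. With the constraint, a simple greedy rule needs at most $\kappa k/\varepsilon$ seeds (Section 6). We determine how much of this factor κ can be saved.

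Write $\omega=2^{\sqrt{\log\log\kappa}}$, with logarithms in base 2. For all sufficiently large κ, our contributions are as follows.

1. We prove that it is NP-hard to distinguish instances where $k$ seeds make $(1-1/\omega)n$ users join from instances where $\kappa k/\omega^{12}$ seeds make at most $n/\omega$ users join.
2. We design a randomized algorithm, running in expected polynomial time, that uses at most $\kappa k/\omega^{1/7}$ seeds. With high probability it comes within $n/\omega^{1/7}$ of the best $k$ seeds.

So an unbounded factor can be saved, but no fixed positive power of $\log\kappa$ can be saved unless NP ⊆ BPP. The results concern additive loss in the general model of [10], where the labeled-faith graph is an arbitrary part of the input.

Section 2 reviews related work, and Section 3 recalls the model. Section 4 formulates the problem and states the theorems. Section 5 proves the hardness. Section 6 treats the estimation of the objective, Section 7 gives the algorithm, and Section 8 concludes.

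## 2. Related work

We review earlier work on the problem first, and then the sources of our techniques.

Kempe et al. [5] formulated influence maximization and analyzed the greedy algorithm through submodularity. Goyal et al. [4] showed that a logarithmic increase of the budget nearly attains any feasible spread. Nguyen et al. [8] and Zhu et al. [13] considered objectives that count activated groups. Closest to our question, Pham et al. [9] gave a bicriteria algorithm with logarithmic overhead for activating almost all of a family of disjoint groups. In these three works the groups are listed in the input, whereas in κ-GJIM they are components that form after the diffusion. We know of no earlier bicriteria bound for κ-GJIM.

Our reduction passes from Label Cover to a fixed gadget in the manner of Feige's reduction to maximum coverage [3]. The threefold recursion in the gadget resembles Bennett's compute-and-uncompute recursion [2]. Its use of tuples with one live entry and many stored entries is related to the coded caching scheme of Maddah-Ali and Niesen [6]. Our algorithm uses increasingly sparse sets of centers, as Thorup and Zwick do [12], together with standard randomized rounding and second-moment estimates [7].

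## 3. Model

We use the model of [10]. The set $V$ contains $n$ users. Influence spreads by the **Independent Cascade** model: each edge of a directed influence graph is live independently with its given probability, and a user is **active** if reachable from the seed set $S$ along live edges.

The **labeled-faith graph** is an undirected graph on users, each labeled by an intended item. Let $F$ be the graph on $V$ formed by those faith edges whose ends have the same label. An active user is a **joiner** if its component in the subgraph of $F$ induced by the active users has at least κ vertices. Let $\sigma_\kappa(S)$ be the expected number of joiners, and let $\mathrm{OPT}=\max_{|S|=k}\sigma_\kappa(S)$.

## 4. Problem formulation

**Definition 1.** For $\varepsilon\in(0,1)$, the **seed overhead** $\beta_\varepsilon(\kappa)$ is the infimum of all β with the following property. Some randomized polynomial-time algorithm, on every instance of κ-GJIM, returns with probability at least $2/3$ a set $S$ with $|S|\le\beta k$ and $\sigma_\kappa(S)\ge \mathrm{OPT}-\varepsilon n$.

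Throughout the paper $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant.

**Theorem 1.** *For every fixed $\kappa\ge\kappa_0$, it is NP-hard to distinguish the following cases, even when there is one label and all influence probabilities equal 1.*

- *Yes: $\mathrm{OPT}\ge(1-1/\omega)n$.*
- *No: every $S$ with $|S|\le\kappa k/\omega^{12}$ has $\sigma_\kappa(S)\le n/\omega$.*

**Theorem 2.** *There is a randomized algorithm that takes an instance with any $\kappa\ge\kappa_0$, runs in expected polynomial time, and returns $S$ with $|S|\le\kappa k/\omega^{1/7}$. With probability at least $1-2^{-n}$, it satisfies $\sigma_\kappa(S)\ge\mathrm{OPT}-n/\omega^{1/7}$.*

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless NP ⊆ BPP, we have $\kappa/\omega^{12}\le\beta_\varepsilon(\kappa)\le\kappa/\omega^{1/7}$ for all sufficiently large κ.*

**Proof.** For the upper bound, stop the algorithm of Theorem 2 after ten times the bound on its expected running time. For the lower bound, note that $\sigma_\kappa$ is computable exactly on the instances of Theorem 1. Once $\varepsilon<1-2/\omega$, an algorithm with smaller overhead would distinguish the two cases. □

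## 5. Hardness of the problem

The parameters of this section are local to it. Put
$$d=\lceil\sqrt{\log\log\kappa}\,\rceil,\qquad s=2^d,\qquad \rho=4^{-d},\qquad g=ds+2,$$
$$\beta=\Big\lfloor\frac{\kappa\rho^4}{g^23^d}\Big\rfloor,\qquad t=\frac{g\beta}{\rho},\qquad R=\frac{t}{\rho^2},\qquad \rho_j=\rho^{\,s^j}\quad(0\le j\le d).$$
We have $g^23^d/\rho^4\le(d+1)^22^{11.6d}$. Also $\rho_d\le1/\kappa$, because $s^d\ge\log\kappa$. Hence
$$\beta\ge\kappa/\omega^{12},\qquad Rg3^d\le\rho\kappa,\qquad t\rho_d\le\rho. \tag{1}$$

Let $Z$ be a set of $t/\rho_d$ **phases**. A **connector** is a vertex equipped with a color in $[g]$ and a set of phases. A **token** $(c,z)\in[g]\times Z$ activates every connector of color $c$ whose set contains $z$. A set of tokens is **scattered** if it has at most $t$ elements and no phase occurs in it with two colors.

We will build a graph that is crossed by $g$ tokens with a common phase, but rarely by a scattered set.

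### 5.1. Recursive gates

Let $C_j=\rho_{j-1}/\rho_j$, which is an integer, and let $I=[C_1]\times\dots\times[C_d]$. A **$j$-block** is a subset of $I$ obtained by fixing the first $j$ coordinates. There are $\rho/\rho_j$ such blocks, each with $\rho_j/\rho_d$ positions.

A **register** is a map $X:I\to Z$. A **$j$-reserve** $Y_j$ consists of an index $a\in[C_j]$ and a register $X_b$ for every $b\in[C_j]\setminus\{a\}$. By setting $X_a=X$, we identify a pair $(X,Y_j)$ with a pair $(M,a)$, where $M=(X_1,\dots,X_{C_j})$. The **transpose** $M^\top=(X_1^\top,\dots,X_{C_j}^\top)$ is defined by
$$X_c^\top(i_1,\dots,i_d)=X_{i_j}(i_1,\dots,i_{j-1},c,i_{j+1},\dots,i_d).$$
Transposition is an involution.

**Definition 2.** The **gate** $\Gamma_j$ is a graph of connectors. It has a left port and a right port for each **state** $(X,Y_1,\dots,Y_j)$.

The gate $\Gamma_0$ has, for each register $X$, a separate path of $g$ connectors colored $1,\dots,g$. Each has the image of $X$ as its set of phases. The ends of the path are the ports.

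For $j\ge1$, a **layer** is a disjoint union of copies of $\Gamma_{j-1}$, one for each $j$-reserve. Write $Y=(Y_1,\dots,Y_{j-1})$. The ports of a layer are indexed by triples $(M,a,Y)$: this triple denotes the state $(X_a,Y)$ in the copy belonging to $(a,(X_b)_{b\ne a})$. The gate $\Gamma_j$ consists of three layers and the following edges, for all $M,a,c,Y$:

- the right port $(M,a,Y)$ of layer 1 is joined to the left port $(M^\top,c,Y)$ of layer 2;
- the right port $(M^\top,c,Y)$ of layer 2 is joined to the left port $(M,a,Y)$ of layer 3.

The ports of $\Gamma_j$ are the left ports of layer 1 and the right ports of layer 3.

By induction, $\Gamma_j$ has $g3^j$ connectors per state.

**Lemma 1.** *If all $g$ tokens with phase $z$ are present and $z$ occurs in $X$, then an active path joins the two ports of every state $(X,Y_1,\dots,Y_j)$.*

**Proof.** This is clear for $j=0$. For $j\ge1$, the phase $z$ occurs in $X_a=X$ and hence in some $X_c^\top$. Apply induction to $(M,a,Y)$ in layers 1 and 3, and to $(M^\top,c,Y)$ in layer 2. □

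Now fix a scattered set of tokens. A position of a register is **hot** if its entry is the phase of a token. A register is **$j$-dense** if some $j$-block has at least $g-js$ hot positions. A $j$-reserve $(a,(X_b)_{b\ne a})$ is **clean** if

1. every $(j-1)$-block of every $X_b$ with $b\ne a$ has fewer than $s$ hot positions, and
2. every $(j-1)$-block of every $X_c^\top$ has fewer than $s$ hot positions with $i_j\ne a$.

Neither condition involves $X_a$.

**Lemma 2.** *A uniformly random $j$-reserve is clean with probability at least $1-2\rho$.*

**Proof.** Given $a$, the entries of the reserve are independent, and each is hot with probability at most $t/|Z|=\rho_d$. The two conditions concern at most $2C_j\rho/\rho_{j-1}=2\rho/\rho_j$ sets, each of at most $\rho_{j-1}/\rho_d$ entries. One such set has at least $s$ hot entries with probability at most $\rho_{j-1}^s=\rho_j$. Take a union bound. □

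**Lemma 3.** *Let $Y_1,\dots,Y_j$ be clean, and let $X$ be arbitrary. An active path in $\Gamma_j$ that starts at a port of $(X,Y_1,\dots,Y_j)$ meets no port of another state. It meets the opposite port only if $X$ is $j$-dense.*

**Proof.** For $j=0$, crossing the path requires tokens of all $g$ colors. Their phases are distinct, so $X$ has at least $g$ hot positions.

Let $j\ge1$, and write the state as $(M,a,Y)$. Apply the induction hypothesis to the successive portions of the path inside single layers. It shows that the path meets only ports $(M,b,Y)$ in layers 1 and 3, and only ports $(M^\top,c,Y)$ in layer 2, always with the original $M$ and $Y$.

To reach a port of $\Gamma_j$ with $b\ne a$, the path must cross an outer layer at $(M,b,Y)$. Then $X_b$ is $(j-1)$-dense. This contradicts condition 1, because $g-(j-1)s>s$.

To reach the opposite port, the path must cross layer 2. So some $(j-1)$-block of some $X_c^\top$ has at least $g-(j-1)s$ hot positions. By condition 2, at least $g-js$ of them have $i_j=a$. These entries all come from one $j$-block of $X_a=X$. □

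### 5.2. The gadget

A **configuration** is a tuple $(X^1,\dots,X^R,Y_1,\dots,Y_d)$ of $R$ registers and one reserve of each level. For each $r\in[R]$ and each choice of the registers other than $X^r$, take a copy of $\Gamma_d$. In this way every configuration has $R$ left ports and $R$ right ports of its own.

For each configuration, add two cliques of $\lceil\kappa/2\rceil$ vertices, called **crowds**. Join one completely to the left ports of the configuration, and the other to its right ports. The resulting graph is the **gadget**. Its size depends only on κ. By (1), connectors form at most a ρ fraction of its vertices.

**Lemma 4.** *Suppose that all crowds are active and that connectors are activated by a set of tokens.*

*(a) If all $g$ tokens with some phase are present, at least a $1-2\rho$ fraction of the gadget's vertices are joiners.*

*(b) If the tokens are scattered, at most a $(2d+3)\rho$ fraction are joiners.*

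**Proof.** (a) In a random configuration, the phase is absent from all of $X^1,\dots,X^R$ with probability at most $e^{-R|I|/|Z|}=e^{-1/\rho}\le\rho$. In every other configuration, Lemma 1 connects the two crowds.

(b) By Lemma 2, at most a $2d\rho$ fraction of configurations have a reserve that is not clean. Consider the others. No register is $d$-dense, since a $d$-block has one position and $g-ds=2$. So, by Lemma 3, a crowd of such a configuration is connected to no other crowd.

If this crowd consists of joiners, its component therefore contains at least $\lfloor\kappa/2\rfloor$ connectors, which is at least half its size. These components are distinct, so such crowds account for at most a $2\rho$ fraction of the gadget. The connectors account for at most ρ more. □

### 5.3. The reduction

An instance of Label Cover consists of a biregular bipartite graph with sides $\mathcal A,\mathcal B$, alphabets $\Sigma,\Sigma'$ for the two sides, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. An assignment satisfies $uv$ if $\pi_{uv}$ sends the value of $u$ to the value of $v$.

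We use the following consequence of the PCP theorem [1] and parallel repetition [11]; see [3] for regularity. *For every $\delta>0$ there are alphabets of constant size for which it is NP-hard to distinguish satisfiable instances from instances in which every assignment satisfies at most a δ fraction of the edges.*

**Proof of Theorem 1.** Take $\delta=\rho/(g^2t^2)$ and $k=|\mathcal A|$. Create a **choice node** $(u,\alpha)$ for each $u\in\mathcal A$ and $\alpha\in\Sigma$.

A **test** is a tuple $(v,u_1,\dots,u_g,f)$, where $v\in\mathcal B$, the $u_c$ are neighbors of $v$ (repetitions allowed), and $f:\Sigma'\to Z$. For each test, create $(\beta+|\Sigma|)k/\rho$ copies of the gadget. In these copies, $(u_c,\alpha)$ has influence edges of probability 1 to all crowd vertices and to all connectors activated by the token $(c,f(\pi_{u_cv}(\alpha)))$.

The faith graph is the disjoint union of all the gadgets, with the choice nodes isolated. All labels are equal. For fixed κ the construction has polynomial size, and choice nodes form at most a ρ fraction of the users.

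Suppose the instance is satisfiable. Seed the $k$ choice nodes of a satisfying assignment. Every gadget receives all $g$ tokens with one phase. By Lemma 4(a), $\mathrm{OPT}\ge(1-3\rho)n\ge(1-1/\omega)n$.

Suppose instead that no assignment satisfies more than a δ fraction of the edges, and let $|S|\le\beta k$. Put $L(u)=\{\alpha:(u,\alpha)\in S\}$. Choose a copy of the gadget uniformly at random. Each of the following four events has probability at most ρ.

1. *The copy contains a seed.* There are at least $\beta k/\rho$ copies.
2. *$\sum_c|L(u_c)|>t$.* By biregularity, the expectation of the sum is at most $g\beta=\rho t$.
3. *Event 2 fails, but $\pi_{u_cv}(L(u_c))$ meets $\pi_{u_{c'}v}(L(u_{c'}))$ for some $c\ne c'$.* Let $p$ be this probability for one pair $c,c'$. Assign to each $u$ a random element of $L(u)$. Independently, assign to each $v$ the projection of a random element from the list of a random neighbor. Use arbitrary values when lists are empty. The expected fraction of satisfied edges is at least $p/t^2$, so $p\le t^2\delta$. Sum over the pairs.
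4. *Events 2 and 3 fail, but two tokens of different colors share a phase.* As $f$ is uniform, this has probability at most $t^2/|Z|=t\rho_d\le\rho$.

If none of these events occurs, the copy contains no seed and its tokens are scattered. Activating all its crowds can only increase the number of joiners. Lemma 4(b) now gives
$$\sigma_\kappa(S)\le(2d+8)\rho n\le n/\omega .$$
Finally, $\beta\ge\kappa/\omega^{12}$ by (1). □

In these instances, the components of the faith graph have size bounded in terms of κ. So the enumeration of potential groups used in [10] takes linear time, and the difficulty lies entirely in selecting the seeds.

## 6. Estimation for the objective

We may assume $\kappa\le n$. For the rest of the paper, put
$$\ell=\lceil\log\kappa\rceil,\qquad h=\lfloor\sqrt{\log\ell}/3\rfloor,\qquad W=2^h .$$
Thus $W=\ell^{o(1)}$ and $\sqrt W\ge\omega^{1/6}/\sqrt2$.

Sample $\lambda=2nW$ independent live-edge graphs. Let $H$ be the disjoint union of λ copies of $F$, one for each sample. It has $N=\lambda n$ vertices. For a candidate seed $s\in V$, let $R_s$ consist of the vertices that $s$ reaches in the respective samples, and put $A(S)=\bigcup_{s\in S}R_s$. Let $J(A)$ be the number of vertices in components of $H[A]$ of size at least κ. The function $J$ is monotone.

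**Lemma 5.** *With probability at least $1-2^{-n}$, every $S\subseteq V$ satisfies $|J(A(S))/\lambda-\sigma_\kappa(S)|\le n/\sqrt W$.*

**Proof.** The quantity $J(A(S))/\lambda$ is an average of λ independent variables in $[0,n]$ with mean $\sigma_\kappa(S)$. By Hoeffding's inequality and a union bound, the failure probability is at most $2^n\cdot2e^{-4n}\le2^{-n}$. □

Fix an optimal seed set $S^*$ and put $A^*=A(S^*)$. These are used only in the analysis. It remains to find $S$ with $J(A(S))$ nearly as large as $J(A^*)$.

The simple rule mentioned in the introduction is as follows. Let $c(v)$ be the size of the active component of $v$, or 0 if $v$ is inactive. Keep adding any seed that raises $\sum_v\min(c(v),\kappa)$ by at least $\varepsilon N/k$. At most $\kappa k/\varepsilon$ seeds are added. At the end, each vertex that would become a joiner on adding $S^*$ has its term raised by some single seed of $S^*$. So there are fewer than $\varepsilon N$ such vertices.

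## 7. Algorithms

After a greedy phase, the remaining loss comes from large components that $A^*$ connects by paths with at most $W$ new vertices. We arrange components in $h+1$ nested ranks. At each rank, we either merge components cheaply or pass to paths of half the length at the rank below. Each rank multiplies an exponent by $W^6$, so we can afford $W^{6h}$ up to about $\log\kappa$. This gives $h=\Theta(\sqrt{\log\log\kappa})$.

Put
$$b=\frac{\kappa}{\sqrt W},\qquad m=\Big\lceil\frac\kappa\ell\Big\rceil,\qquad T=\frac{\kappa}{\ell^3},\qquad \Delta=\frac{N}{\kappa\ell},\qquad K_j=\ell^{10W^{6j}}\quad(0\le j\le h).$$
Since $W^{6h}\le\ell^{2/3}$, we have $K_h\le\kappa$.

### 7.1. Greedy rules

The algorithm only adds seeds. Write $A$ for the current active set and $D=A^*\setminus A$. A **component** means a component of $H[A]$. Vertices outside $A$ are **idle**.

Two idle vertices are **close** if they are equal, adjacent, or adjacent to a common component. A **walk** is a sequence of idle vertices in which consecutive terms are close. Its length is its number of terms. Activating a walk merges all components adjacent to it. The **distance** between two components is the least length of a walk in $D$ whose first term is adjacent to one and whose last term is adjacent to the other.

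The algorithm places permanent **marks**, with ranks in $\{0,\dots,h\}$, on active vertices. Let $\mathcal C_j$ be the set of components containing a mark of rank at least $j$, so that $\mathcal C_h\subseteq\dots\subseteq\mathcal C_0$. An idle vertex is **$j$-far** if it is adjacent to no member of $\mathcal C_j$. Let $\nu_j$ be the number of members of $\mathcal C_j$ within distance $2^j$ of another member of $\mathcal C_j$.

Define $\Phi=\sum_v\varphi(c(v))$, where
$$\varphi(c)=\min(c,1)+\frac{\min(c,m)}{m}+\frac{\min(\max(c-\kappa+Wm,0),Wm)}{Wm}.$$
We always apply the first applicable rule in the following list.

- **R0.** If a component of size at least $m$ is not in $\mathcal C_h$, put a mark of rank $h$ on one of its vertices.
- **R1.** If a seed raises Φ by at least $N/(bk)$, add it.
- **R2.** If a seed merges each of at least $\Delta/k$ members of $\mathcal C_0$ with another member, add it.
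- **R3.** If, for some $j<h$ and some seed $s$, at least $K_j\Delta/k$ vertices are $j$-far and close to a vertex of $R_s\setminus A$, add $s$. Put marks of rank $j$ on all newly activated vertices.

The current state is **stable** if no rule applies.

**Lemma 6.** *At all times $|\mathcal C_j|\le\ell^3N/K_j$. The rules add at most $(3+o(1))bk$ seeds in total, even if other seeds are added between their applications.*

**Proof.** Since Φ is nondecreasing and at most $3N$, rule R1 adds at most $3bk$ seeds.

A vertex counted in R3 is never $j$-far again. So R3 is applied with rank $j$ at most $\kappa\ell k/K_j$ times. Each application places fewer than $N/(bk)$ marks, because R1 does not apply. It follows that R3 places at most $\ell^2N/K_j$ marks of rank $j$.

The components marked by R0, taken at their times of marking, are disjoint. So R0 places at most $N/m\le\ell N/K_h$ marks. Altogether there are at most $\ell^3N/K_j$ marks of rank at least $j$.

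Each application of R2 lowers $|\mathcal C_0|$ by at least $\Delta/(2k)$, and only a new mark can raise it, by at most one. Hence R2 adds at most $2\kappa k/\ell^6$ seeds. Rule R3 adds at most $h\kappa k/\ell^9$. □

**Lemma 7.** *In a stable state:*

*(a) $|D|\le N/b$ and $\nu_0\le\Delta$;*

*(b) for $j<h$, at most $K_j\Delta$ vertices are $j$-far and close to a vertex of $D$;*

*(c) $J(A^*)-J(A)\le\kappa\nu_h+5N/\sqrt W$.*

**Proof.** For (a) and (b), sum the thresholds of R1–R3 over the $k$ seeds of $S^*$. In the same way, R1 bounds the total size of two kinds of components adjacent to $D$:

- those of size less than $m$ contain at most $mN/b$ vertices;
- those of size in $[\kappa-Wm,\kappa)$ contain at most $WmN/b$ vertices.

For (c), count the vertices that are joiners for $A\cup A^*$ but not for $A$. Each lies in $D$ or in a component of size less than κ adjacent to $D$. Apart from at most $(1+m+Wm)N/b\le N/\sqrt W$ vertices, they lie in components $Q$ with $m\le|Q|<\kappa-Wm$. These components belong to $\mathcal C_h$, and those counted by $\nu_h$ contribute at most $\kappa\nu_h$.

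Each remaining $Q$ has no other component of size at least $m$ within distance $W$. Let $D_Q$ be the set of vertices reachable from $Q$ by walks in $D$ of length at most $W/2$. These sets are disjoint, so at most $2N/(bW)$ of them have size at least $W/2$.

If $|D_Q|<W/2$, then $D_Q$ includes every vertex of $D$ in the component of $H[A\cup A^*]$ containing $Q$. That component contains no other component of $H[A]$ of size at least $m$, yet it has at least κ vertices. So at least $Wm/2$ of its vertices come from components of size less than $m$ adjacent to $D$. These vertices are different for different $Q$, so there are at most $2N/(bW)$ such $Q$.

The remaining components therefore contribute at most $4\kappa N/(bW)=4N/\sqrt W$. □

### 7.2. Stems and links

In this subsection and the next, fix a stable state and $j\in\{1,\dots,h\}$, and put $K=K_{j-1}$. Order $\mathcal C_j$ by nondecreasing size, breaking ties arbitrarily. An idle vertex is a **root** of $Q\in\mathcal C_j$ if $Q$ is the last member of $\mathcal C_j$ adjacent to it.

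For each $Q\in\mathcal C_j$ we grow a family of walks, its **stems**. Initially these are its roots, viewed as walks of length one. If $\pi u$ is a stem, we call $u$ a **child** of π. A stem π is **extendable** by $u$ if

- π has length less than $W$ and has fewer than $K$ children, and
- $u$ is $(j-1)$-far, is close to the last term of π, and is not yet a child of π.

Repeat the following step while possible. Find a seed $s$ such that at least $\Delta/k$ members of $\mathcal C_j$ have a stem extendable by a vertex of $R_s$. Make one such extension for each of them, call $s$ the **sponsor** of the new stems, and put one copy of $s$ into a multiset called the **pool**. This step activates nothing.

There are at most $NK^W$ stems, so the pool has at most $NK^Wk/\Delta$ elements. At the end, fewer than Δ members have a stem extendable by a vertex of $D$.

**Definition 3.** A **link** is a walk divided into four **words**: a stem of some $Q\in\mathcal C_j$, an idle vertex, an idle vertex, and a reversed stem of a later member of $\mathcal C_j$. Its **owner** is $Q$, and its root is its first term. Its **charged** vertices are its root and the vertices of its last three words. It is **supported** if all its charged vertices lie in $D$.

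Let $\mu_j$ be the number of members of $\mathcal C_j$ that own a supported link.

**Lemma 8.** $\nu_j\le2\nu_{j-1}+2\mu_j+2\Delta$.

**Proof.** Among the components counted by $\nu_j$, discard those counted by $\nu_{j-1}$, those that own a supported link, and those with a stem extendable by a vertex of $D$. At most $\nu_{j-1}+\mu_j+\Delta$ are discarded.

For each remaining $Q$, take a shortest walk $u_1,\dots,u_r$ in $D$ from $Q$ to another member $Q^*$ of $\mathcal C_j$. Thus $r\le2^j$. Let $u_a$ be its first term adjacent to a member of $\mathcal C_{j-1}$ other than $Q$. Then $a>2^{j-1}\ge1$, so $u_1$ is a root of $Q$. By minimality, no later term is adjacent to $Q$. Hence $u_2,\dots,u_{a-1}$ are $(j-1)$-far. Let $\pi_Q$ be the longest prefix of $(u_1,\dots,u_{a-1})$ that is a stem.

*Case 1: $\pi_Q$ is a proper prefix.* Since $\pi_Q$ is not extendable by the next term, it has $K$ children. They are $(j-1)$-far and close to a vertex of $D$.

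Suppose that $\pi_Q$ and $\pi_{Q'}$ share a child $u$, where $Q$ precedes $Q'$. Let $w$ be the last term of $\pi_{Q'}$. Then the words $\pi_Qu$, $w$, $w$ and the reverse of $\pi_{Q'}$ form a supported link owned by $Q$, a contradiction. So the sets of children are disjoint. By Lemma 7(b), at most Δ components are in this case.

*Case 2: $\pi_Q=(u_1,\dots,u_{a-1})$.* Choose a target $\widehat Q\in\mathcal C_{j-1}$ adjacent to $u_a$. If $u_a$ is a root of a member of $\mathcal C_j$, choose that member. In all cases $\widehat Q\ne Q$.

Different components have different targets. Otherwise their terms $u_a$ and $u'_{a'}$ would be close, and together with their stems would form a supported link owned by one of them.

If $\widehat Q\in\mathcal C_j$, then $(u_a)$ is a stem of $\widehat Q$. The walk $\pi_Q,u_a,u_a,u_a$ or its reverse is then a supported link. As $Q$ owns none, $\widehat Q$ owns it. If $\widehat Q\notin\mathcal C_j$, then $\widehat Q\ne Q^*$, and their distance is at most $r-a+1\le2^{j-1}$. So $\widehat Q$ is counted by $\nu_{j-1}$. Thus at most $\mu_j+\nu_{j-1}$ components are in this case. □

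### 7.3. A linear program and its rounding

The program $\mathrm{LP}_j$ has nonnegative variables $x_s$ for seeds, $y_P$ for links whose owners have size at most $\kappa^2$, and $z_{Q,u,s}$ for $Q\in\mathcal C_j$ and idle $u\in R_s$. The **mass** of a set of links is the sum of their $y_P$. We maximize the total mass subject to
$$\sum_sx_s\le2Wk,\qquad \sum_uz_{Q,u,s}\le x_s\quad\text{for all }Q,s, \tag{2}$$
$$\sum_sz_{Q,u,s}\ge\text{the mass of the links of }Q\text{ in which }u\text{ is charged}\quad\text{for all }Q,u, \tag{3}$$
$$\text{the mass of the links with root }u\text{ is at most }1/T\quad\text{for all }u. \tag{4}$$
Since $K^W\le\kappa\le n$, the program has polynomial size. Fix an optimal solution. Let $B_j$ be the set of roots whose mass in (4) exceeds $1/(2T)$.

**Lemma 9.** *If the value of $\mathrm{LP}_j$ is less than Δ, then $|B_j|\le2T\Delta$, and fewer than Δ members of $\mathcal C_j$ of size at most $\kappa^2$ own a supported link with root outside $B_j$.*

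**Proof.** The first assertion is immediate. If the second fails, choose one such link for each of at least Δ owners, and give it mass 1. Set $x_s=2W$ on $S^*$ and $x_s=0$ elsewhere. For each charged vertex $u$ of the link of $Q$, set $z_{Q,u,s}=1$ for one $s\in S^*$ reaching $u$. A link has at most $W+3\le2W$ charged vertices, so (2) and (3) hold.

Take the convex combination of this point, with coefficient $1/(2T)$, and the optimal solution. The mass at a root in $B_j$ does not increase. The mass at any other root is at most $1/(2T)+1/(2T)$. So the combination is feasible and has a larger value, a contradiction. □

To measure progress when the value is large, let $c_j(u)$ be the size of the largest member of $\mathcal C_j$ containing or adjacent to $u$, or 1 if there is none. Define
$$\Psi_j=\sum_u\log\min(c_j(u),2\kappa^2).$$
This potential never decreases and is at most $3\ell N$.

**Lemma 10.** *If the value of $\mathrm{LP}_j$ is at least Δ, then in expected polynomial time we can find at most $\kappa k/\ell^7$ seeds that raise $\Psi_j$ by at least $N/(6\ell^4)$.*

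**Proof.** Put $\Lambda=K^{W+1}$ and $\tau=\kappa/\Lambda^2$. Let $y_Q$ be the mass of the links of $Q$, and let $y_Q(u)$ be the mass of those containing $u$.

*Step 1: adding the pool.* Increase $x_s$ by $1/T$ for each copy of $s$ in the pool. For each stem $\pi u$ of $Q$ with sponsor $s$, increase $z_{Q,u,s}$ by $1/T$. One copy of $s$ sponsors at most one stem of $Q$, so $\sum_uz_{Q,u,s}\le x_s$ still holds.

By (4), the links whose first word begins with a given stem have mass at most $1/T$. Together with (3) and the bound on the pool, this gives
$$z_Q(u):=\sum_sz_{Q,u,s}\ge y_Q(u),\qquad \sum_sx_s\le(2W+\ell^4K^W)k\le\Lambda k. \tag{5}$$

*Step 2: sampling.* Choose each seed $s$ independently with probability $\min(1,2\tau x_s)$. The chosen set can be coupled to contain two independent samples, each having a Poisson number of copies of $s$ with mean $\tau x_s$. We analyze these two samples.

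Separately for each $Q$, assign each sampled copy of $s$ to $u$ with probability $z_{Q,u,s}/x_s$, and to no vertex with the remaining probability. In a given sample, say that $u$ is **on** for $Q$ if it receives a copy. Such a vertex is activated. For fixed $Q$, Poisson splitting makes these events independent, with probabilities
$$p_Q(u)=1-e^{-\tau z_Q(u)}.$$

*Step 3: classifying links.* Set
$$q_a=\Lambda^{-(15W)^a}\quad(0\le a\le4),\qquad q=q_4,\qquad \theta_a=\frac{q_{a-1}}{100\Lambda\kappa\ell}\quad(1\le a\le4).$$
The **class** of a link $P$ of $Q$ is the least $a$ such that the links of $Q$ with the same $a$-th word as $P$ have mass less than $\theta_a$. If there is no such $a$, the class is 5.

For $P$ of class $a$, let $U_P$ be the set of vertices in its first $a-1$ words, and let $p(P)=\prod_{u\in U_P}p_Q(u)$. We claim that
$$p(P)\ge q_{a-1}\ge q. \tag{6}$$
For $a=1$ the product is empty. For $a\ge2$, every $u\in U_P$ has $y_Q(u)\ge\theta_{a-1}$, since the thresholds decrease. By (5),
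$$p_Q(u)\ge\frac{\tau\theta_{a-1}}2=\frac{q_{a-2}}{200\Lambda^3\ell}\ge q_{a-2}^5 .$$
As $|U_P|\le3W$, this proves (6).

Call $P$ **open** if all of $U_P$ is on for $Q$ in the first sample. Give it the **weight** $y_P/p(P)$, and let $Z_Q$ be the total weight of the open links of $Q$. Then $\mathbb EZ_Q=y_Q$. By (5), (6) and $ze^{-\tau z}\le1/\tau$,
$$\operatorname{Var}Z_Q=\sum_{P,P'}y_Py_{P'}\Big(\prod_{u\in U_P\cap U_{P'}}\frac1{p_Q(u)}-1\Big)\le\frac1q\sum_Py_P\sum_{u\in U_P}y_Q(u)(1-p_Q(u))\le\frac{3Wy_Q}{q\tau},$$
where the sums range over links of $Q$.

Put $y_0=1000W/(q\tau)$. If $y_Q\ge y_0$, Chebyshev's inequality gives $\Pr[Z_Q<y_Q/2]\le0.012$. By Lemma 6, the owners with $y_Q<y_0$ have total mass at most
$$\frac{\ell^3N}{K_j}\,y_0=\Delta\cdot\frac{1000W\ell^4\Lambda^{2+(15W)^4}}{K^{W^6}}\le\frac\Delta{10}.$$
The last inequality holds because the numerator of the middle fraction is $K^{O(W^5)}$.

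*Step 4: rare words are shared.* An open link of class $a\le4$ is **private** if no later owner has an open link of class $a$ with the same $a$-th word.

For a given $a$ and a given $a$-th word, all private links have the same owner. Their total weight is at most $\theta_a/q_{a-1}$. There are at most $\Lambda N$ possible words for each $a$. So in every outcome, private links have total weight at most
$$\frac{4\Lambda N}{100\Lambda\kappa\ell}=\frac\Delta{25}.$$

Call $Q$ **good** if $y_Q\ge y_0$, $Z_Q\ge y_Q/2$, and its private links have weight at most $y_Q/4$. The expected total mass of good owners is at least
$$0.988\sum_Qy_Q-\frac\Delta{10}-\frac{4\Delta}{25}\ge0.72\Delta .$$

*Step 5: merging.* Say that $Q$ **succeeds** if the chosen seeds merge it with a later member of $\mathcal C_j$. Fix the first sample and its assignments, and let $Q$ be good. If $Q$ has an open link of class 5, it succeeds.

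Otherwise its open, non-private links have weight at least $y_Q/4$, and hence mass at least $qy_Q/4$. For such a link of class $a$, consider the first vertex of its $a$-th word. The earlier words of this link are already active. So are the earlier words of a link of a later owner with the same $a$-th word. Activating this vertex therefore makes $Q$ succeed.

By (5), at least one of these vertices is on for $Q$ in the second sample with probability at least $1-e^{-\tau qy_Q/4}\ge1/2$. So the expected mass of successful owners is at least $\Delta/3$.

A successful owner has size at most $\kappa^2$, and its size at least doubles. Each of its roots therefore gains at least 1 in $\Psi_j$. By (4), it has at least $Ty_Q$ roots. The expected gain is thus at least $T\Delta/3=N/(3\ell^4)$.

Since the gain is at most $3\ell N$, it reaches $N/(6\ell^4)$ with probability at least $1/(18\ell^5)$. The expected number of chosen seeds is at most $2\kappa k/\Lambda\le2\kappa k/\ell^{20}$. So that number exceeds $\kappa k/\ell^7$ with probability at most $2/\ell^{13}$. Both quantities are computable, and we resample until both requirements hold. □

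### 7.4. The complete algorithm

**Algorithm 1.** Start with $S=\emptyset$ and no marks. Repeat the following until $\ell^2$ covering steps have been made, and then return $S$.

1. Apply R0–R3 until the state is stable.
2. For each $j=1,\dots,h$, grow the stems afresh and solve $\mathrm{LP}_j$.
3. *Merging step.* If some $\mathrm{LP}_j$ has value at least Δ, add the seeds given by Lemma 10 for one such $j$.
4. *Covering step.* Otherwise put $B=B_1\cup\dots\cup B_h$. While some seed activates at least $\Delta/k$ idle vertices of $B$, add it.

**Proof of Theorem 2.** We first count the seeds. Each $\Psi_j$ lies in $[0,3\ell N]$, so there are at most $18h\ell^5$ merging steps. Together they add at most $18h\kappa k/\ell^2$ seeds. By Lemma 9, a covering step adds at most $|B|k/\Delta\le2hTk$ seeds. So the covering steps add at most $2h\kappa k/\ell$ in total. With Lemma 6, we obtain
$$|S|\le4bk=\frac{4\kappa k}{\sqrt W}\le\frac{\kappa k}{\omega^{1/7}}.$$
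The same counts show that the expected running time is polynomial.

We now bound the loss. After a covering step, each seed of $S^*$ reaches fewer than $\Delta/k$ idle vertices of $B$, so $|D\cap B|<\Delta$. A covering step that begins with $|D\cap B|\ge2\Delta$ therefore removes at least Δ vertices from $D$. The set $D$ never grows, and at the first covering step $|D|\le N/b<\ell^2\Delta$. Hence some covering step begins with $|D\cap B|<2\Delta$.

Consider the stable state at that moment, and fix $j$. The owners of supported links are of three kinds.

- Fewer than $2\Delta$ own a supported link with root in $B$, because different owners have different roots.
- At most $N/\kappa^2\le\Delta$ have size greater than $\kappa^2$.
- By Lemma 9, fewer than Δ others remain.

Thus $\mu_j\le4\Delta$. Lemmas 7(a) and 8 give $\nu_0\le\Delta$ and $\nu_j\le2\nu_{j-1}+10\Delta$. Therefore $\nu_h\le11W\Delta$, and Lemma 7(c) gives
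$$J(A^*)-J(A)\le\frac{11WN}{\ell}+\frac{5N}{\sqrt W}\le\frac{6N}{\sqrt W}.$$
By monotonicity, this also holds for the final seed set. By Lemma 5, with probability at least $1-2^{-n}$,
$$\sigma_\kappa(S)\ge\mathrm{OPT}-\frac{8n}{\sqrt W}\ge\mathrm{OPT}-\frac{n}{\omega^{1/7}}. \qquad\square$$

## 8. Conclusions

For arbitrary labeled-faith graphs and additive loss $\varepsilon n$ with fixed $\varepsilon\in(0,1)$, the seed overhead of κ-GJIM is $\kappa/2^{\Theta(\sqrt{\log\log\kappa})}$ unless NP ⊆ BPP. The two bounds reflect the same recursion. The hard instances triple the length of a connecting path at each level, and the analysis of the algorithm halves it at each rank.

The results are asymptotic, and $\kappa_0$ is far larger than practical group sizes. The constant in the exponent is located only between $1/7$ and $12$. We have also not determined the overhead when the faith graph is generated by the hop rule of [10] and the influence probabilities are the reciprocal in-degrees used in their experiments.
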